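# Choose a Width: The Galerkin Transformer Has Quadratic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large a Petrov–Galerkin method a softmax-free Transformer can carry out. Cao's Céa-type lemma matches an attention layer of width $d$ with a trial space of dimension at most $d$, using weights chosen for the target function. We prove that $L\ge3$ layers of width $O(1+\sqrt{N/L})$ reproduce any $N$-dimensional Petrov–Galerkin method to any accuracy. One set of weights serves a whole compact class of inputs on all sufficiently fine grids. A matching lower bound shows that the capacity is of order $Ld^2$. For exact reproduction on a grid where at most $s$ basis functions overlap, the optimal width is of order $N$ for one layer, and of order $1+\sqrt{N/L}+\sqrt{sN}/L$ for $L\ge2$ layers. Finally, for Darcy flow in $m$ dimensions with solutions in $H^\sigma$, we obtain the sharp rate $(Ld^2)^{-\sigma/m}$.

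## 1 Introduction

Galerkin methods for partial differential equations (PDEs) come with a simple guarantee. By Céa's lemma, a stable method is as accurate, up to a constant, as the best element of its trial space. The dimension of that space is therefore the basic measure of its power. For a neural operator, which learns the map from data to solution, it is natural to ask for the corresponding number.

Cao [4] gave a first answer for the Galerkin-type attention $Q(\widetilde K^\top\widetilde V)/n$. Let $\mathbb Q_h,\mathbb V_h$ be spanned by the columns of $Q,V\in\mathbb R^{n\times d}$. Suppose that a bilinear form $\mathfrak b$ has inf-sup constant $c>0$ on this pair, and let $f_h$ be the best approximation of $f$ in $\mathbb Q_h$. Theorem 4.3 of [4] provides a map $g_\theta$ of the latent representation $\mathbf y$, made of one attention layer and a pointwise universal approximator, with

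$$\|f-g_\theta(\mathbf y)\|\le c^{-1}\min_{q\in\mathbb Q_h}\max_{v\in\mathbb V_h}\frac{|\mathfrak b(v,f_h-q)|}{\|v\|}+\|f-f_h\|.$$

The choice $q=f_h$ makes the first term zero. The result thus says that the network reaches the best approximation from a space of dimension at most $d$. Its weights depend on $f$, on $\mathbf y$ and on the grid.

The bound $\dim\mathbb Q_h\le d$ looks unavoidable, since the attention matrix has rank at most $d$. However, the matrix $K^\top V$ holds $d^2$ numbers. The difficulty is access to them: a grid point adds only a rank-one matrix, and reads only one combination of the rows. We show that a few layers overcome this restriction, even for globally supported bases with no structure.

**Main contributions.** The results are as follows.

- **A Céa-type lemma with quadratic capacity.** With $L\ge3$ layers, the trial and test spaces may be arbitrary and have dimension of order $Ld^2$. The weights depend neither on the input nor on the grid, and layer normalization is included (Theorem 4.1). The order $Ld^2$ is optimal (Theorem 4.2).
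- **The width needed for exactness.** We find, up to absolute constants, the least width at which Céa's inequality holds with no additive error, for every depth, dimension and overlap (Theorem 4.3).
- **A sharp rate for Darcy flow.** The exponent of $d$ in the optimal error is twice that of any fixed $d$-dimensional trial space (Corollary 5.1).

## 2 Related Works

**Approximation theory of operator learners.** The closest work is [4]. Universality of attention-based operators is proved in [3, 7]. The argument of [3] builds on the averaging neural operator [15], which spends one channel on each integral of the input. Yan et al. [23] obtain rates for softmax Transformers whose embedding dimension is linear in the number of input samples. They also bound the total parameter count, which we do not. Sun et al. [20] enlarge the trial space by changing to a patch-wise architecture. We keep the attention of [4], and need only $O(\sqrt N)$ channels for $N$ integrals.

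**Linear attention.** The rank bound is often viewed as a bottleneck [2, 25], and $K^\top V$ has been studied as an associative memory [11, 19]. Linear Transformers with fixed weights solve least-squares problems in context [9, 21], with width at least the number of unknowns. Gai, Li and Zhang [8] find the optimal depth for polynomial functions of the Gram matrix, without claiming an optimal width.

**Sources of the techniques.** The use of tokens as parallel processors, and of the size of the attention state as an obstruction, appears in [18]. Our shifted quantizers come from the superposition theorems of Kolmogorov and Ostrand [13, 17]. Krieg, Novak and Ullrich [14] recover a vector from few adaptive measurements by first finding a usable color class of a covering. Their adaptive choices are discontinuous. We make such a choice continuously, and confine its failure to a small part of the domain. Borsuk–Ulam lower bounds follow [5]. The interpolating curves of Lemma C.3 are borrowed from batch codes and Lagrange coded computing [12, 24]. The monomial count in Appendix C.3 is a standard device of algebraic complexity. The constant in Céa's inequality is due to Xu and Zikatanov [22].

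## 3 Operator learning and Petrov–Galerkin methods

Let $\Omega\subset\mathbb R^m$ be a bounded domain with normalized Lebesgue measure $\mu$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2=L^2(\mu)$. A grid of $n$ distinct points $x_i\in\bar\Omega$ has empirical measure $\mu_n$. A sequence of grids is *equidistributed* if $\mu_n\to\mu$ weakly.

Let $\mathcal H,\mathcal V$ be Hilbert spaces continuously embedded in $L^2$, scaled so that $\|\cdot\|_{L^2}\le\|\cdot\|_{\mathcal H}$. Let $\mathfrak b$ be bilinear, with $|\mathfrak b(v,u)|\le c_0\|v\|_{\mathcal V}\|u\|_{\mathcal H}$. The operator to be learned maps $f$ to the solution $u\in\mathcal H$, assumed to exist uniquely, of

$$\mathfrak b(v,u)=\langle f,v\rangle\qquad\text{for all }v\in\mathcal V.$$

A *Petrov–Galerkin method of dimension $N$* is a pair of subspaces $\mathbb Q_h\subset\mathcal H\cap C(\bar\Omega)$ and $\mathbb V_h\subset\mathcal V\cap C(\bar\Omega)$ such that $1\le\dim\mathbb Q_h\le\dim\mathbb V_h=N$ and, for some $c>0$,

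$$\|\mathfrak b(\cdot,q)\|_{\mathbb V_h'}\ge c\|q\|_{\mathcal H}\qquad\text{for all }q\in\mathbb Q_h.$$

As in [4], the discrete solution $u_h(f)$ minimizes $\|\langle f,\cdot\rangle-\mathfrak b(\cdot,q)\|_{\mathbb V_h'}$ over $q\in\mathbb Q_h$. Given a basis $\{v_j\}$ of $\mathbb V_h$, it depends linearly on the $N$ loads $\langle f,v_j\rangle$. It satisfies (Lemma C.1)

$$\|u-u_h(f)\|_{\mathcal H}\le\frac{c_0}{c}\min_{q\in\mathbb Q_h}\|u-q\|_{\mathcal H}.\tag{1}$$

## 4 Capacity of the attention-based operator learner

### 4.1 The encoder

Feature vectors are rows. Let $\nu$ be a probability measure on $\bar\Omega$. A *Galerkin Transformer of depth $L$ and width $d$* maps $f\in C(\bar\Omega;\mathbb R^{d_0})$ to a function $G_\nu(f)$ as follows. Set $y^0(x)=g_0(x,f(x))\in\mathbb R^d$, and for $\ell=1,\dots,L$ set

$$
\begin{aligned}
M^\ell&=\int \operatorname{Ln}(y^{\ell-1}W^K_\ell)^\top\operatorname{Ln}(y^{\ell-1}W^V_\ell)\,\mathrm d\nu,\\
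\tilde y^\ell(x)&=y^{\ell-1}(x)+y^{\ell-1}(x)W^Q_\ell M^\ell,\\
y^\ell(x)&=\tilde y^\ell(x)+g_\ell(x,\tilde y^\ell(x)).
\end{aligned}\tag{2}
$$

The output is $G_\nu(f)(x)=g_{L+1}(x,y^L(x))\in\mathbb R$. All matrices are $d\times d$, and the *pointwise maps* $g_\ell$ are continuous. Each layer normalization has its own gain $\gamma$ and bias $\gamma'$:

$$\operatorname{Ln}(z)=\gamma\odot\frac{z-\operatorname{mean}(z)\mathbf 1}{\sqrt{\operatorname{var}(z)+\epsilon_0}}+\gamma',\qquad\epsilon_0>0.$$

For $\nu=\mu_n$, this is the single-head Galerkin-type encoder of [4], with the coordinates supplied to each pointwise map. As in the theorem of [4], the size of the pointwise maps is unrestricted. The resources counted are $L$ and $d$.

### 4.2 Arbitrary trial and test spaces

**Theorem 4.1 (Céa-type lemma with quadratic capacity, simplified version).** *Let $L\ge3$ and*

$$d\ge 8\left\lceil\sqrt{2N/\lfloor L/3\rfloor}\,\right\rceil+6.$$

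*Fix a Petrov–Galerkin method of dimension $N$, a compact set $\mathcal K\subset C(\bar\Omega)$, and $\varepsilon>0$. There is a Galerkin Transformer of depth $L$ and width $d$, with two-layer feedforward networks (FFNs) as pointwise maps, that has the following property. Along any equidistributed sequence of grids, for all sufficiently large $n$,*

$$\sup_{f\in\mathcal K}\|G_{\mu_n}(f)-u_h(f)\|_{L^2}\le\varepsilon .$$

*Consequently, for all $f\in\mathcal K$ at once,*

$$\|u-G_{\mu_n}(f)\|_{L^2}\le\frac{c_0}{c}\min_{q\in\mathbb Q_h}\|u-q\|_{\mathcal H}+\varepsilon.\tag{3}$$

**Theorem 4.2 (sharpness).** *Let $N>Ld^2$. For the Poisson problem, there are a Galerkin method of dimension $N$ and a compact set $\mathcal K$ of loads whose solutions lie in $\mathbb Q_h$ and have unit $L^2$ norm, such that*

$$\sup_{f\in\mathcal K}\|u-G_\nu(f)\|_{L^2}\ge\tfrac12$$

*for every Galerkin Transformer of depth $L$ and width $d$, and every $\nu$.*

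**Remarks on and interpretations of the capacity.** In Theorem 4.2 the right side of (3) equals $\varepsilon$, so (3) fails for $\varepsilon<1/2$. In Theorem 4.1, depth and width are independent of $\varepsilon$, $\mathcal K$, $c$ and the conditioning of the bases. The general version in Appendix C.1 also covers nonlinear methods.

With three layers, a grid point receives only $O(\sqrt N)$ numbers, yet its output depends on all $N$ loads. The proof rounds the load vector on at least $2N$ shifted lattices, and stores each rounded vector as one number. Continuous rounding fails near cell boundaries, but for at most $N$ of the shifts. Each point reads a short directory of the failures, and then queries a row that contains a successful shift.

### 4.3 Exact reproduction

Now fix a grid, and apply Section 3 with $\mu_n$ in place of $\mu$. Thus $\mathcal H$ and $\mathcal V$ are copies of $\mathbb R^n$ with Hilbert norms. A method has *overlap at most $s$* if each of $\mathbb Q_h,\mathbb V_h$ has a basis of which at most $s$ members are nonzero at any grid point.

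Call a network *exactly quasi-optimal* if there is a finite $C$ such that

$$G_{\mu_n}(f)\in\mathbb Q_h,\qquad\|u-G_{\mu_n}(f)\|_{\mathcal H}\le C\min_{q\in\mathbb Q_h}\|u-q\|_{\mathcal H}\qquad\text{for all }f\in(-1,1)^n.$$

The output is also required to lie in $\mathbb Q_h$ in [4]. Let $d^*(L,N,s)$ be the least width at which every method of dimension $N$ and overlap at most $s$, on every grid, has an exactly quasi-optimal network of depth $L$ with locally Lipschitz pointwise maps.

**Theorem 4.3 (exact Céa-type lemma).** *For $1\le s\le N$, with absolute implied constants,*

$$d^*(1,N,s)\asymp N,\qquad\qquad d^*(L,N,s)\asymp1+\sqrt{\frac NL}+\frac{\sqrt{sN}}{L}\quad(L\ge2).$$

*The networks giving the upper bounds satisfy $G_{\mu_n}(f)=u_h(f)$, so $C=c_0/c$.*

**The roles of depth and locality.** For one layer, the linear capacity of [4] is the right order. A second layer makes the capacity quadratic when the overlap is bounded, as for finite elements of fixed degree. Taking $N=n$ and $s=1$ shows that two layers of width $O(\sqrt n)$ can apply any invertible $n\times n$ matrix.

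For $s=N$ the exact width is of order $1+N/L$. With global bases, exact and approximate reproduction therefore have different capacities, $Ld$ and $Ld^2$.

## 5 Examples

Both examples apply the general version of Theorem 4.1.

### 5.1 Example 1: latent trial and test spaces

Let the input be $(\mathbf y,f)$, where $\mathbf y$ has $k$ channels. As in [4], let fixed linear combinations of these channels form bases of $\mathbb Q_h$ and $\mathbb V_h$, and let $\mathfrak b$ and both inner products be the $L^2$ pairing. Consider a compact class of continuous inputs on which the bases stay linearly independent and the inf-sup constant stays positive.

The coefficients of $u_h$ are then continuous functions of the $(k+1)(k+2)/2$ inner products of the input channels. By Tietze's theorem they extend continuously to all values of these inner products. Hence three layers of width $9k+22$ approximate the projection to any accuracy, with weights independent of both $f$ and $\mathbf y$.

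### 5.2 Example 2: Darcy flow

Let $\Omega=(0,1)^m$ carry uniform grids, and let $\sigma>2+m/2$ be an integer. Let $\mathcal K_\sigma$ consist of the pairs $(a,f)$ with

$$1\le a\le2,\qquad\|a\|_{C^2}\le2,\qquad f=-\nabla\cdot(a\nabla u),\qquad u\in H^1_0,\quad\|u\|_{H^\sigma}\le1.$$

Taking the infimum over networks of depth $L$ and width $d$ with FFNs as pointwise maps, put

$$E(L,d)=\inf_G\ \limsup_{n\to\infty}\ \sup_{(a,f)\in\mathcal K_\sigma}\|u-G_{\mu_n}(a,f)\|_{L^2}.$$

**Corollary 5.1.** *For $L\ge3$ and $d\ge15$, with constants depending only on $m$ and $\sigma$,*

$$E(L,d)\asymp(Ld^2)^{-\sigma/m}.$$

*Any method with values in a fixed $d$-dimensional space has worst-case error $\gtrsim d^{-\sigma/m}$.*

## 6 Conclusion

The Petrov–Galerkin capacity of Galerkin-type attention is of the order of the total number of entries in its matrices $K^\top V$. Exact reproduction reaches this capacity when the overlap is at most of the order of the depth.

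The results have three limitations:

1. Theorem 4.1 bounds neither the size of the FFNs nor the required grid resolution. Its rounding step needs high-precision arithmetic.
2. Its error is measured in $L^2$, and we do not know whether two layers suffice.
3. The constants are not optimized. With three layers, the stated capacity exceeds $d$ once $d\ge150$.

## 7 Broader Impact

This work is theoretical. It describes what the architecture can represent, and makes no claim about what training finds.

## References

1. Y. Bazilevs, L. Beirão da Veiga, J. A. Cottrell, T. J. R. Hughes, G. Sangalli. Isogeometric analysis: approximation, stability and error estimates for $h$-refined meshes. *Math. Models Methods Appl. Sci.* 16, 2006.
2. S. Bhojanapalli, C. Yun, A. S. Rawat, S. J. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. arXiv:2002.07028.
3. E. Calvello, N. B. Kovachki, M. E. Levine, A. M. Stuart. Continuum attention for neural operators. arXiv:2406.06486.
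4. S. Cao. Choose a Transformer: Fourier or Galerkin. *NeurIPS*, 2021. arXiv:2105.14995.
5. R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
6. L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
7. T. Furuya, D. Mis, I. Dokmanić, M. V. de Hoop, M. Lassas. Function graph transformers universally approximate operators between function spaces. arXiv:2605.17968.
8. K. Gai, X. Li, S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913.
9. A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee. How well can Transformers emulate in-context Newton's method? arXiv:2403.03183.
10. P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.
11. H. Guo, S. Hardikar, S. Dennis, R. Patil, K. Shabahang. Linear attention has superlinear capacity. arXiv:2612.03155.
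12. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Batch codes and their applications. *STOC*, 2004.
13. A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
14. D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
15. S. Lanthaler, Z. Li, A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221.
16. M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
17. P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
18. C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
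19. I. Schlag, K. Irie, J. Schmidhuber. Linear Transformers are secretly fast weight programmers. *ICML*, 2021.
20. G. Sun et al. Physics Transformer: tailoring Transformer for general PDE prediction. arXiv:2607.24513.
21. M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge. Linear Transformers are versatile in-context learners. arXiv:2402.14180.
22. J. Xu, L. Zikatanov. Some observations on Babuška and Brezzi theories. *Numer. Math.* 94, 2003.
23. H. Yan, Z. Shi, Y. Xi, P. Chen, W. Liao. Neural scaling laws of Transformer operator network. arXiv:2609.33533.
24. Q. Yu et al. Lagrange coded computing: optimal design for resiliency, security, and privacy. *AISTATS*, 2019.
25. K. Zhang et al. MHLA: restoring expressivity of linear attention via token-level multi-head. arXiv:2601.07832.

# Appendices

## A Table of notations

| Notation | Meaning |
|---|---|
| $L,\ d,\ d_0$ | depth, width, number of input channels |
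| $N,\ s,\ n$ | dimension of the method, overlap, number of grid points |
| $[k],\ \mathbf e_\alpha$ | the set $\{1,\dots,k\}$, a coordinate row vector |
| memory of length $T$ | a tuple $M=(M_1,\dots,M_T)$ of $r\times r'$ matrices |
| $M_{\tau\alpha}$ | row $\alpha$ of $M_\tau$ |
| cell | the position of one entry in a memory |

## B Network structures

All our networks are instances of one construction. A *program* has three stages, each specified by continuous maps.

- **Write.** Form $M_\tau=\int k_\tau(x,f(x))^\top v_\tau(x,f(x))\,\mathrm d\nu$ for $\tau\in[T]$, with $k_\tau\in\mathbb R^r$ and $v_\tau\in\mathbb R^{r'}$.
- **Mix.** Form $M'=\sum_{\tau,\alpha}F_{\tau\alpha}(M_{\tau\alpha})$, where each $F_{\tau\alpha}$ maps one row to a whole memory of length $T'$. Every linear map between memories has this form.
- **Read.** At each $x$, start from $(q,w)=(q_0(x),0)\in\mathbb R^r\times\mathbb R$. For $\tau=1,\dots,T'$, update $(q,w)\leftarrow R_\tau(x,f(x),q,w,qM'_\tau)$. Output $w$.

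**Lemma B.1 (realization).** *Suppose that $\operatorname{supp}\nu$ has at least $T'r^2$ points, $L\ge T+T'$, and $d\ge2r+3r'+d_0+5$. On any uniformly bounded set of inputs, the program equals $G_\nu$ for a network of depth $L$ and width $d$. If the maps of the program are locally Lipschitz, so are the pointwise maps. If $T=T'=1$ and $M'=M$, one layer suffices.*

*Proof.* Reserve the following groups of channels:

- $f(x)$, of size $d_0$;
- a query and a key, each of size $r$;
- a value, an inbox and a buffer, each of size $r'$;
- the scalar $w$, and four padding channels.

A pointwise map can overwrite these with any continuous function of $x$ and their contents. The buffer starts at zero, and the inbox is cleared before each layer.

*One layer.* We arrange that attention adds $q(x)\int k^\top v\,\mathrm d\nu$ to the inbox and changes nothing else. For a key $k$ with entry sum $\Sigma$, fill two padding channels with

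$$-\frac\Sigma2\pm\sqrt{\max\left\{1,\ \frac{\varrho^2-|k|^2}{2}-\frac{\Sigma^2}{4}\right\}}.$$

The keys and values below are uniformly bounded, so for large $\varrho$ the maximum is its second argument. The padded key then has sum zero and norm $\varrho$.

Let $W^K$ copy the padded key to the first $r+2$ coordinates, with zeros elsewhere. Choose zero bias, gain $\sqrt{\varrho^2/d+\epsilon_0}$ on the first $r$ coordinates, and gain zero elsewhere. Layer normalization then returns exactly $(k,0)$. Treat the value in the same way, placing it in the inbox coordinates. Let $W^Q$ copy the query to the first $r$ coordinates. This gives the required layer.

*Workers.* For each triple $\iota=(\alpha,\tau',\alpha')\in[r]\times[T']\times[r]$, choose a different point of $\operatorname{supp}\nu$. Around these points, choose Lipschitz functions $\chi_\iota,\varpi_\iota\ge0$ such that the $\chi_\iota$ have disjoint supports, $\chi_\iota=1$ on $\operatorname{supp}\varpi_\iota$, and $\int\varpi_\iota\,\mathrm d\nu=1$.

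In layer $\tau\le T$, use key $k_\tau$, value $v_\tau$ and query $\sum_\iota\chi_\iota\mathbf e_\alpha$. Then add $\sum_\iota\chi_\iota\,[F_{\tau\alpha}(\text{inbox})]_{\tau'\alpha'}$ to the buffer. After $T$ layers, the buffer on $\operatorname{supp}\varpi_\iota$ equals $\sum_\tau[F_{\tau\alpha}(M_{\tau\alpha})]_{\tau'\alpha'}$.

In layer $T+\tau'$, use the key $\sum_\iota\chi_\iota\mathbf e_{\alpha'}$. As value, use the buffer multiplied by $\sum_{\alpha,\alpha'}\varpi_{(\alpha,\tau',\alpha')}$. Then

$$\int k^\top v\,\mathrm d\nu=\sum_{\alpha,\alpha'}\mathbf e_{\alpha'}^\top\sum_\tau[F_{\tau\alpha}(M_{\tau\alpha})]_{\tau'\alpha'}=M'_{\tau'}.$$

In these layers the query, the inbox and $w$ are free, so every point can carry out the read stage. Any remaining layers are made the identity. If $T=T'=1$ and $M'=M$, writing and reading take place in the same layer. ∎

## C Proofs of the capacity theorems

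### C.1 Proof of Theorem 4.1

**Theorem 4.1 (general version).** *Let $\psi:\bar\Omega\times\mathbb R^{d_0}\to\mathbb R^N$ and $\rho:\bar\Omega\times\mathbb R^{d_0}\times\mathbb R^N\to\mathbb R$ be continuous, and set*

$$\beta(f)=\int\psi(x,f(x))\,\mathrm d\mu,\qquad S(f)(x)=\rho(x,f(x),\beta(f)).$$

*Let $L\ge3$ and $d\ge8\lceil\sqrt{2N/\lfloor L/3\rfloor}\rceil+d_0+5$. For every compact $\mathcal K\subset C(\bar\Omega;\mathbb R^{d_0})$ and $\varepsilon>0$, there is a network of depth $L$ and width $d$, with two-layer FFNs as pointwise maps, such that along every equidistributed sequence of grids*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal K}\|G_{\mu_n}(f)-S(f)\|_{L^2}<\varepsilon.$$

*The same holds with the grid norm $L^2(\mu_n)$ in place of $L^2$.*

The simplified version follows by taking $\psi_j(x,f(x))=v_j(x)f(x)$ and $S=u_h$, and using (1).

*Proof.* Let $B>0$ bound $|S(f)(x)|$ for $x\in\bar\Omega$ and $f\in\mathcal K$. Truncating $\rho$, we may assume $|\rho|\le B$. By uniform continuity, there is $\eta>0$ such that, for all such $x$ and $f$,

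$$|\beta'-\beta(f)|_\infty\le3\eta\quad\Longrightarrow\quad|\rho(x,f(x),\beta')-S(f)(x)|\le\varepsilon/4.\tag{4}$$

We build a program for $\nu=\mu$ with

$$T=\lfloor L/3\rfloor,\qquad T'=2T,\qquad r=\lceil\sqrt{2N/T}\rceil,\qquad r'=2r.$$

Put $P=Tr^2$, so that $P\ge2N$.

*Step 1: write.* The functions $\psi_j(\cdot,f(\cdot))$, for $f\in\mathcal K$, are equicontinuous. Intersecting $\Omega$ with small cubes, partition it up to a null set into finitely many open sets $D$ on which they oscillate by at most $\eta$.

In each $D$, choose $N$ nonnegative continuous functions with disjoint compact supports, each of integral $\mu(D)$. Let $\omega_j$ be the sum over $D$ of the $j$-th function. The $\omega_j$ have disjoint supports, and

$$\hat\beta_j:=\int\omega_j(x)\,\psi_j(x,f(x))\,\mathrm d\mu\qquad\text{satisfies}\qquad|\hat\beta_j-\beta_j|\le\eta.$$

Give each $j\in[N]$ its own cell, in matrix $\tau_j$, row $\alpha_j$ and column $\kappa_j$. Choose a continuous key equal to $\mathbf e_{\alpha_j}$ on $\operatorname{supp}\omega_j$ for every $j$, and put $v_\tau=\sum_{j:\tau_j=\tau}\omega_j\psi_j\mathbf e_{\kappa_j}$. The cell of $j$ then contains $\hat\beta_j$.

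*Step 2: mix.* For $i\in[P]$, let $\Lambda_i=\eta(\mathbb Z+i/P)$. Put $\delta=\eta/(2P)$. The open $\delta$-neighborhoods of these lattices are pairwise disjoint. Hence the functions

$$\mathrm{fl}_i(t)=\min\left\{1,\ \bigl(2-2\operatorname{dist}(t,\Lambda_i)/\delta\bigr)_+\right\}$$

satisfy $\sum_i\mathrm{fl}_i\le1$. Let $\mathrm{st}_i$ be a continuous function equal to $\lfloor t/\eta-i/P\rfloor$ wherever $\operatorname{dist}(t,\Lambda_i)\ge\delta/2$. If $\mathrm{fl}_i(t)<1$, then $\mathrm{st}_i(t)$ is an integer and $|\eta\,\mathrm{st}_i(t)-t|\le2\eta$.

Choose an integer $Z$ exceeding $2|\mathrm{st}_i(\hat\beta_j)|$ for all $i$, $j$ and $f\in\mathcal K$. Define *labels* and *flags* by

$$z_i=\sum_{j=1}^NZ^j\,\mathrm{st}_i(\hat\beta_j),\qquad\zeta_i=\sum_{j=1}^N\mathrm{fl}_i(\hat\beta_j).$$

The map $\mathbf t\mapsto\sum_jZ^jt_j$ is injective on the finite set of integer vectors with $|\mathbf t|_\infty<Z/2$. So there is a continuous curve $\Gamma:\mathbb R\to\mathbb R^N$ with $\Gamma(\sum_jZ^jt_j)=\eta\mathbf t$ for all these vectors. We obtain

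$$\zeta_i<1\ \Longrightarrow\ |\Gamma(z_i)-\beta(f)|_\infty\le3\eta,\qquad\qquad\sum_{i=1}^P\zeta_i\le N\le\frac P2.\tag{5}$$

Split $[P]$ into $Tr$ groups of size $r$, indexed by $(\tau,\alpha)\in[T]\times[r]$. Let $\bar\zeta_{\tau\alpha}$ be the mean flag of a group. Define $M'$ as follows:

- $M'_{2\tau-1}$ holds $\bar\zeta_{\tau1},\dots,\bar\zeta_{\tau r}$ in its first row, and zeros elsewhere;
- row $\alpha$ of $M'_{2\tau}$ holds the $r$ pairs $(z_i,\zeta_i)$ of group $(\tau,\alpha)$.

Each entry of $M'$ is a sum over $j$ of continuous functions of the single number $\hat\beta_j$. This is therefore a valid mix stage.

*Step 3: read.* Let $\theta:\bar\Omega\to[1/2,3/4]$ be affine and nonconstant, and let $\delta'>0$. We use two piecewise linear ramps with values in $[0,1]$:

- $\chi_x(t)$ equals $1$ for $t\le\theta(x)$, and $0$ for $t\ge\theta(x)+\delta'$;
- $\lambda(t)$ equals $1$ for $t\le3/4$, and $0$ for $t\ge1$.

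For each $\tau\in[T]$, the point $x$ queries $M'_{2\tau-1}$ with $\mathbf e_1$. It then queries $M'_{2\tau}$ with the vector

$$q_\alpha=\chi_x(\bar\zeta_{\tau\alpha})\prod_{\alpha'<\alpha}\bigl(1-\chi_x(\bar\zeta_{\tau\alpha'})\bigr).$$

It treats the response as $r$ pairs $(z,\zeta)$, and for each pair in turn updates

$$w\leftarrow(1-\vartheta)w+\vartheta\,\rho(x,f(x),\Gamma(z)),\qquad\vartheta=\lambda(\zeta)\sum_\alpha q_\alpha\in[0,1].$$

All these operations are continuous, and $|w|\le B$ throughout.

Fix $f$, and call $x$ *regular* if no $\bar\zeta_{\tau\alpha}$ lies in the interval $(\theta(x),\theta(x)+\delta')$. At a regular point, each such $q$ is either $0$ or some $\mathbf e_\alpha$ with $\bar\zeta_{\tau\alpha}\le\theta(x)$. Every update with $\vartheta>0$ thus uses a true pair $(z_i,\zeta_i)$ with $\zeta_i<1$. By (4) and (5), it mixes in a value within $\varepsilon/4$ of $S(f)(x)$.

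By (5), some group has mean flag at most $1/2$. For its index $\tau$, the query $q$ is nonzero. The group selected by $q$ has mean flag at most $3/4$, so one of its updates has $\vartheta=1$. From that update on, $|w-S(f)(x)|\le\varepsilon/4$.

The irregular points lie in $Tr$ slabs of the form $\{t-\delta'<\theta<t\}$. Each has measure $O(\delta')$, uniformly in $t$, and the error there is at most $2B$. For small $\delta'$, the program therefore has $L^2$ error at most $\varepsilon/2$ for every $f\in\mathcal K$.

*Step 4: the network.* Lemma B.1 realizes the program at depth $L\ge3T$ and width $d\ge8r+d_0+5$. Two-layer FFNs with a continuous nonpolynomial activation approximate every continuous map locally uniformly [16]. By Lemma C.2, we can replace the pointwise maps by FFNs and change $G_\mu$ by at most $\varepsilon/4$ on $\bar\Omega\times\mathcal K$.

Fix this network. By Lemma C.2 again, $G_{\mu_n}\to G_\mu$ uniformly, so the limit superior is at most $3\varepsilon/4$. For the grid norm, note that the functions $|G_\mu(f)-S(f)|^2$ form a compact subset of $C(\bar\Omega)$. Their $\mu_n$-integrals thus converge uniformly to their $\mu$-integrals. ∎

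### C.2 Proofs of Theorem 4.2 and Corollary 5.1

*Proof of Theorem 4.2.* Take $\varphi\in C_c^\infty((0,1)^m)$ with $0\le\varphi\le1$, equal to $1$ on an open cube of volume $1/4$. Place $N$ translated and dilated copies with disjoint supports in $\Omega$. Let $\mathbb Q_h=\mathbb V_h\subset H^1_0$ be their span, and let $E$ be the union of the corresponding open cubes. Every $u\in\mathbb Q_h$ satisfies

$$\Delta u=0\ \text{ on }E,\qquad\|u\|_{L^2(E)}\ge\tfrac12\|u\|_{L^2}.$$

Let $\mathcal K=\{-\Delta u:u\in\mathbb Q_h,\ \|u\|_{L^2}=1\}$. For a given network, $u\mapsto(M^1,\dots,M^L)$ maps an $(N-1)$-sphere continuously into $\mathbb R^{Ld^2}$, and $Ld^2\le N-1$. By the Borsuk–Ulam theorem, some pair $\pm u$ produces the same matrices.

In (2), the output at $x$ is determined by $x$, $f(x)$ and these matrices. The two outputs therefore agree on $E$. By the triangle inequality, one of them has error at least $\|u\|_{L^2(E)}\ge1/2$. ∎

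*Proof of Corollary 5.1.* For the lower bound, take $a\equiv1$. Place $N=k^m$ copies of $\varphi$ in the cubes of side $1/k$, where $k=\lfloor(Ld^2)^{1/m}\rfloor+1$. On their span, $\|u\|_{H^\sigma}\le Ck^\sigma\|u\|_{L^2}$ by scaling. The $L^2$ sphere of radius $k^{-\sigma}/C$ in this span thus consists of admissible solutions. The preceding argument gives an error of at least half this radius.

If instead $k=\lfloor d^{1/m}\rfloor+1$, the sphere contains a function orthogonal to any given $d$-dimensional space. This proves the last assertion.

For the upper bound, use tensor-product splines of degree $\sigma-1\ge2$ and maximal smoothness, on a uniform mesh of size $h$, vanishing on $\partial\Omega$. They approximate $u\in H^\sigma\cap H^1_0$ in $H^1$ within $Ch^{\sigma-1}\|u\|_{H^\sigma}$, and $z\in H^2\cap H^1_0$ within $Ch\|z\|_{H^2}$ [1].

The Dirichlet Laplacian is $H^2$-regular on a convex domain [10]. Writing the dual problem as $-\Delta z=(g+\nabla a\cdot\nabla z)/a$ gives $\|z\|_{H^2}\le C\|g\|_{L^2}$, uniformly in $a$. Céa's lemma and the Aubin–Nitsche argument then give $\|u-u_h\|_{L^2}\le Ch^\sigma$ for the Galerkin solution.

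In the B-spline basis $\{\phi_i\}$, this solution is determined by the integrals $\int f\phi_i$ and, for overlapping supports, $\int a\nabla\phi_i\cdot\nabla\phi_j$. There are $N\le Ch^{-m}$ of them, all with continuous integrands. By Sobolev embedding, $\mathcal K_\sigma$ has compact closure in $C(\bar\Omega;\mathbb R^2)$. The stiffness matrix is positive definite on this closure, since $a\ge1$. The coefficients of $u_h$ are thus continuous in the integrals, and extend continuously to $\mathbb R^N$ by Tietze's theorem.

Theorem 4.1 with $d_0=2$ applies whenever

$$N\le\tfrac12\lfloor L/3\rfloor\,\lfloor(d-7)/8\rfloor^2,$$

and the right side is comparable to $Ld^2$. Choose $h\asymp(Ld^2)^{-1/m}$ and $\varepsilon=h^\sigma$. If $Ld^2$ is too small to admit any mesh, it is bounded by a constant, and the zero network suffices. ∎

### C.3 Proof of Theorem 4.3

We write $G=G_{\mu_n}$. Coefficients prescribed at the grid points are extended to Lipschitz functions of $x$.

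**Upper bounds.** Let $\phi(x_i),\psi(x_i)\in\mathbb R^N$ list the values at $x_i$ of the trial and test bases, padding the former with zeros. Both vectors have at most $s$ nonzero entries. For a fixed linear map $J$ on $\mathbb R^N$,

$$\beta=\frac1n\sum_if_i\,\psi(x_i),\qquad u_h(f)(x_i)=\phi(x_i)\cdot J\beta.$$

For $L=1$, take $r=1$ and $r'=N$, with key and query $1$ and value $f_i\psi(x_i)$. Every point receives $\beta$, so Lemma B.1 gives width $3N+8$.

For $L\ge2$, put $T=\lfloor L/2\rfloor$, and take $r$ and $A$ from Lemma C.3. Suppose first that $n\ge Tr^2$. Write

$$\psi(x_i)=A\bigl((k_{i\tau}^\top v_{i\tau})_\tau\bigr),\qquad\phi(x_i)=A\bigl((q_{i\tau}^\top\tilde v_{i\tau})_\tau\bigr).$$

Writing with keys $k_{i\tau}$ and values $f_iv_{i\tau}$ gives $AM=\beta$. Use the linear mix $M'=A^*JAM$, where $A^*$ is the Euclidean adjoint. In the read stage, point $i$ accumulates

$$\sum_\tau q_{i\tau}M'_\tau\tilde v_{i\tau}^\top=\phi(x_i)\cdot J\beta.$$

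Lemma B.1 gives width $5r+6$.

Suppose next that $n<Tr^2$. Put $T_0=\min\{T,n\}$ and $r_0=\lfloor\sqrt{n/T_0}\rfloor\le r$. Then $T_0r_0^2\le n\le4T_0r_0^2$. A memory of $T_0$ matrices of size $r_0\times4r_0$ thus has a private cell for each grid point. Point $i$ writes $f_i$ to its cell, the mix applies the linear map $f\mapsto u_h(f)$, and point $i$ reads its cell. Lemma B.1 gives width $14r_0+6$.

In both cases $d^*\le14r+6$. Since $T\ge L/3$, Lemma C.3 gives the claimed bound.

**Lower bound for one layer.** Take $n=N$ and $\mathbb Q_h=\mathbb V_h=\mathbb R^N$, which has overlap one. Let $\mathfrak b(v,u)=\langle v,R^{-1}u\rangle$ for an invertible matrix $R$. Exact quasi-optimality forces $G(f)=Rf$ on $(-1,1)^N$.

Here $M^1=\frac1n\sum_jk_j(f_j)^\top v_j(f_j)$, with locally Lipschitz $k_j,v_j:\mathbb R\to\mathbb R^d$. By Lemma C.4, at almost every $f$ in the cube,

$$R_{ij}=\frac1n\,q_i\bigl((k_j')^\top v_j+k_j^\top v_j'\bigr)w_i^\top\qquad(i\ne j).$$

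The $N(N-1)$ off-diagonal entries of $R$ thus lie in the image of a fixed polynomial map of $6Nd$ variables. This image is a null set if $6d<N-1$. Hence $d^*(1,N,s)\ge\max\{1,(N-1)/6\}$.

**Lower bound for any depth.** Put $t=\max\{1,\lfloor s/36\rfloor\}$. Take $n=(N+1)\binom Nt$ grid points. Label them by $t$-element sets $S_i\subset[N]$, using each set $N+1$ times. Let $\phi_j(x_i)=1$ if $j\in S_i$, and $\phi_j(x_i)=0$ otherwise.

These $N$ functions have overlap $t\le s$. They remain linearly independent after any $N$ grid points are deleted. Indeed, every label survives, and the indicators of the $t$-element sets span $\mathbb R^N$ because $t=1$ or $t<N$.

Take $\mathbb Q_h=\mathbb V_h=\operatorname{span}\{\phi_j\}$ and $\mathfrak b=\langle\cdot,\cdot\rangle$, so that $u=f$. An exactly quasi-optimal $G$ maps $U=(-1,1)^n$ into $\mathbb Q_h$, and is the identity on $\mathbb Q_h\cap U$.

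*A point of full rank.* Let $\mathcal B\subset\mathbb Q_h\cap U$ be a closed ball of $\mathbb Q_h$, with center $0$ and radius $2\varrho$. For all small $p\perp\mathbb Q_h$, we have $\mathcal B+p\subset U$ and $|G(q+p)-q|\le\varrho$ on $\mathcal B$. For $q'\in\frac12\mathcal B$, the map $q\mapsto q'+q-G(q+p)$ sends $\mathcal B$ to itself. By Brouwer's theorem, $G(\mathcal B+p)\supset\frac12\mathcal B$.

By Fubini's theorem, we can choose $p$ so that Lemma C.4 applies at almost every point of $\mathcal B+p$. By the area formula [6], a Lipschitz map between $N$-dimensional spaces whose Jacobian determinant vanishes almost everywhere has a null image. Hence there is $f\in U$ at which Lemma C.4 applies and $DG$ maps onto $\mathbb Q_h$.

*A bilinear parametrization.* Choose a set $I$ of $N$ input coordinates whose columns in $DG$ span $\mathbb Q_h$. Choose $\xi_j$ supported on $I$ with $DG[\xi_j]=\phi_j$. Lemma C.4 gives

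$$\phi_j(x_i)=\sum_{\ell=1}^Lq_i^\ell\,DM^\ell[\xi_j]\,(w_i^\ell)^\top\qquad(i\notin I).\tag{6}$$

Off $I$, the $\phi_j$ therefore lie in the span of the $Ld^2$ functions $i\mapsto(q^\ell_i)_\alpha(w^\ell_i)_\kappa$. Thus

$$N\le Ld^2.\tag{7}$$

*Counting products.* For $|S|=t$, the product $\prod_{j\in S}\phi_j$ is the indicator of the points labeled $S$. These $\binom Nt$ products are linearly independent off $I$.

By (6), each product is a polynomial in $(q_i^\ell)_\ell\in\mathbb R^{Ld}$ and $(w_i^\ell)_\ell\in\mathbb R^{Ld}$. It is homogeneous of degree $t$ in each group of variables, and its coefficients do not depend on $i$. Counting monomials,

$$\left(\frac Nt\right)^t\le\binom Nt\le\binom{Ld+t-1}{t}^2\le\left(\frac{\mathrm e\,(Ld+t)}{t}\right)^{2t}.$$

Hence $Ld\ge\sqrt{Nt}/\mathrm e-t$.

If $s\ge36$, then $s/72\le t\le N/36$. It follows that $t\le\sqrt{Nt}/6$, and so $Ld\ge\sqrt{Nt}/5\ge\sqrt{sN}/43$. If $s<36$, then (7) gives $\sqrt{sN}\le6Ld$. Together with (7) and $d\ge1$, this proves

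$$45\,d\ge1+\sqrt{N/L}+\sqrt{sN}/L.\qquad∎$$

### C.4 Auxiliary results

**Lemma C.1.** *Estimate (1) holds.*

*Proof.* For $u\in\mathcal H$, define $\Pi u\in\mathbb Q_h$ by requiring that $\mathfrak b(\cdot,\Pi u)$ be the orthogonal projection, in $\mathbb V_h'$, of $\mathfrak b(\cdot,u)$ onto $\mathfrak b(\cdot,\mathbb Q_h)$. By the inf-sup condition, $\Pi$ is a well-defined linear idempotent with range $\mathbb Q_h$, and $c\|\Pi u\|_{\mathcal H}\le c_0\|u\|_{\mathcal H}$. For the solution $u$, we have $u_h(f)=\Pi u$.

A bounded idempotent other than $0$ and $I$ on a Hilbert space satisfies $\|I-\Pi\|=\|\Pi\|$ [22]. Apply this to $u-\Pi u=(I-\Pi)(u-q)$ for $q\in\mathbb Q_h$. The case $\Pi=I$ is trivial. ∎

**Lemma C.2 (stability).** *Let $\mathcal K\subset C(\bar\Omega;\mathbb R^{d_0})$ be compact, and let $\nu_n\to\mu$ weakly. Let $G^{(n)}$ differ from $G$ only in its pointwise maps, and let these converge locally uniformly to those of $G$. Then $G^{(n)}_{\nu_n}(f)(x)\to G_\mu(f)(x)$ uniformly on $\bar\Omega\times\mathcal K$.*

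*Proof.* We show by induction that $y^\ell$ converges uniformly. This is clear for $\ell=0$.

If it holds for $\ell-1$, the integrands defining $M^\ell$ converge uniformly. Their limits depend continuously on $f$, and so form a compact family of continuous functions. Weak convergence of probability measures is uniform on such a family, as one sees from a finite net. Hence $M^\ell$ converges uniformly in $f$. The remaining operations in (2), and the output map, converge uniformly on bounded sets to continuous maps. This completes the induction and the proof. ∎

**Lemma C.3 (sparse vectors from rank-one matrices).** *Let $1\le s\le N$ and $T\ge1$. There are an integer*

$$r\le1+7\sqrt{N/T}+12\sqrt{sN}/T$$

*and a linear map $A:(\mathbb R^{r\times r})^T\to\mathbb R^N$ such that every vector with at most $s$ nonzero entries is the image of a tuple of matrices of rank at most one.*

*Proof.* Put $p=\lceil\sqrt{N/s}\rceil\le2\sqrt{N/s}$ and $H=3s-2$. Assign to each $j\in[N]$ a pair $(\alpha_j,\kappa_j)\in[p]^2$, using no pair more than $s$ times. Let $\lambda_j$ be a polynomial of degree less than $s$ that equals $1$ at $j$ and vanishes at the other indices with the same pair. For $p\times p$ matrices $X_1,\dots,X_H$, define

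$$A_0(X)_j=\sum_{l=1}^H\lambda_j(l)\,(X_l)_{\alpha_j\kappa_j}.$$

Let $z$ have support $S$, with $|S|\le s$. Choose $\mathbb R^p$-valued polynomials $k,v$ of degree less than $s$, with $k(i)=\mathbf e_{\alpha_i}$ and $v(i)=\mathbf e_{\kappa_i}$ for $i\in S$. By Lagrange interpolation, there are numbers $\omega_l$ such that

$$\sum_{l=1}^H\omega_l\,\pi(l)=\sum_{i\in S}z_i\,\pi(i)\qquad\text{for all polynomials $\pi$ of degree less than }H.$$

Set $X_l=\omega_l\,k(l)^\top v(l)$. The polynomial $\pi=\lambda_jk_{\alpha_j}v_{\kappa_j}$ has degree at most $3s-3$, and $\pi(i)=\delta_{ij}$ for $i\in S$. Hence $A_0(X)_j=z_j$ for every $j\in[N]$.

It remains to fit the $H$ matrices into $T$ matrices.

- If $T\le H$, place up to $\lceil H/T\rceil$ of them as diagonal blocks in each matrix. Concatenating their left factors and their right factors gives a matrix of rank at most one with these diagonal blocks. Here $r=\lceil H/T\rceil p\le12\sqrt{sN}/T$.
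- If $T>H$, put $g=\lfloor\sqrt{T/H}\rfloor$. Cut each $X_l$ into at most $g^2$ tiles of side $r=\lceil p/g\rceil$, padding with zeros. There are at most $T$ tiles, each of rank at most one, and $r\le1+2p\sqrt{H/T}\le1+7\sqrt{N/T}$.

In both cases a fixed linear map recovers $X$ from the $T$ matrices. Let $A$ be its composition with $A_0$. ∎

**Lemma C.4 (first-order structure).** *Fix a grid and a network with locally Lipschitz pointwise maps. Put $q_i^\ell=y^{\ell-1}(x_i)W^Q_\ell$. At almost every $f\in\mathbb R^n$, the maps $G$ and $M^\ell$ are differentiable, and there are vectors $w^\ell_i\in\mathbb R^d$ such that*

$$DG[\xi](x_i)=\sum_{\ell=1}^Lq_i^\ell\,DM^\ell[\xi]\,(w_i^\ell)^\top\qquad\text{whenever }\xi(x_i)=0.$$

*Proof.* All quantities in (2) are locally Lipschitz in $f$. By Rademacher's theorem [6], they are differentiable almost everywhere. Fix a point $f$ of differentiability and an index $i$.

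Suppose that $\xi(x_i)=0$ and $q_i^\ell DM^\ell[\xi]=0$ for all $\ell$. Replace $f$ by $f+t\xi$. Then $y^0(x_i)$ is unchanged. If $y^{\ell-1}(x_i)$ changes by $o(t)$, then $q_i^\ell M^\ell$ changes by $t\,q_i^\ell DM^\ell[\xi]+o(t)=o(t)$. Since $g_\ell$ is locally Lipschitz, $y^\ell(x_i)$ also changes by $o(t)$. It follows that $DG[\xi](x_i)=0$.

On the subspace $\{\xi(x_i)=0\}$, the functional $\xi\mapsto DG[\xi](x_i)$ therefore vanishes on the common kernel of the $Ld$ components of the maps $\xi\mapsto q_i^\ell DM^\ell[\xi]$. It is thus a linear combination of these components, and the coefficients form the vectors $w_i^\ell$. ∎
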